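# HIGHER-ORDER SYMMETRIC DUALITY FOR FAMILIES OF FEASIBLE SOLUTIONS IN MULTIOBJECTIVE PROGRAMMING, AND A CLASSIFICATION OF DUALITY RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the two problems of a multiobjective symmetric pair choose their weights independently, weak duality can fail even for strongly convex–concave data. We restore it for the higher-order pair of Tang, Yang and Gao by admitting boundary weights and comparing families of feasible solutions that cover the weight set in a cohomological sense. Assume a pseudoinvexity condition that is the same on both sides, a growth condition and normalized kernels. Then the primal and dual problems over such families have equal, attained values for every continuous increasing utility. The value is independent of the cohomology theory for at most two objectives, but can depend on it for three.

We then consider smooth convex–concave programs on polytopes, with any number of objectives and a smooth utility. We classify all monotone and additive rules that select the utility of a common primal–dual feasible point whose weights are proportional to the marginal utilities. They are exactly the values above: one for rational cohomology, one for cohomology modulo each prime, and one for each Morava K-theory.

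*2020 Mathematics Subject Classification.* Primary: 90C29, 90C46; Secondary: 49J35, 55N20.

*Key words and phrases.* Multiobjective programming, higher-order symmetric duality, essential map, nilpotence theorem.

## 1. Introduction

Symmetric dual programs go back to Dorn [8] and Dantzig, Eisenberg and Cottle [6]. Weir and Mond [19] treated several objectives, and Mangasarian [10] proposed duals of higher order. In the multiobjective theory each problem carries a weight vector, and weak duality usually compares feasible solutions with the same weight. Efficiency, however, involves all weights. Vector minimax theory meets the same obstacle: the theorems of Nieuwenhuis [13] and Tanaka [15] give order relations between minimax and maximin values, rather than a common value.

Tang, Yang and Gao [16] proved a weak duality theorem for a higher-order pair over cones, and their proof does not use equality of the weights. The price is an asymmetric hypothesis. One side is strictly pseudoinvex, while the other is strongly pseudoinvex. In the first-order case, the latter makes every stationary point optimal for all objectives at once, so the objectives cannot conflict on that side.

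This raises two questions. Is there an exact symmetric duality when the objectives conflict on both sides? If so, how many are there? We obtain the following answers.

1. Weak duality holds between *complete families* of feasible solutions, under the same pseudoinvexity hypothesis on both sides (Theorem 3.2). With a growth condition and normalized kernels, strong and converse duality hold for these families and every continuous increasing utility (Theorem 3.3). No Hessian or linear independence assumption is needed.
2. Completeness refers to a cohomology theory. For two objectives it reduces to connectedness, and the common value is a mountain pass value (Corollary 3.4). For three objectives the value can depend on the characteristic of the coefficients (Example 3.2).
3. For smooth convex–concave programs on polytopes, with all numbers of objectives allowed, there are no other possibilities. Every rule satisfying the attainment, monotonicity and additivity axioms of Definition 4.1 comes from exactly one of the theories listed in Section 2 (Theorem 4.2). Symmetry is a consequence of these axioms.

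Several tools are borrowed. Fixed points with parameters and essential maps were used by Browder [4] and Mertens [11]. The minimax level in Lemma 2.4 is the Lusternik–Schnirelmann construction, as applied to generating functions by Chaperon [5] and Viterbo [18]. Its dependence on coefficients for general functions is known; see Wei [20]. The classification relies on the nilpotence theorem of Devinatz, Hopkins and Smith [7, 9], and its closest algebraic relative is Balmer's theory of homological residue fields [2]. Recent topological studies of scalar problems include Thoma, Shen and He [17] on invex–incave functions and Bludov [3] on linear duality. To our knowledge, Theorems 3.2, 3.3 and 4.2 are new.

Section 2 collects definitions and topological lemmas. Section 3 proves the duality theorems, Section 4 gives the classification, and Section 5 concludes.

## 2. Preliminaries

Let $K\subset\mathbb R^k$ be a closed convex pointed cone with positive dual cone $K^+$, and fix $e\in\operatorname{int}K$. The weight set
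$$\Lambda=\{\lambda\in K^+:\lambda^Te=1\}$$
is compact and convex, of dimension $k-1$. We write $a\le_K b$ if $b-a\in K$, and
$$a<_\lambda b\quad\text{if}\quad b-a\in\operatorname{int}K-(K\cap\lambda^\perp).$$
For $K=\mathbb R^k_+$, this means $a_i<b_i$ whenever $\lambda_i>0$.

A *utility* is a continuous function $\Phi:\mathbb R^k\to\mathbb R$ with $\Phi(a)<\Phi(b)$ whenever $b-a\in\operatorname{int}K$. It need not be convex or concave. The Euclidean projection onto a closed convex set $B$ is denoted by $\Pi_B$. Recall that $b=\Pi_B(b-d)$ exactly when $b$ minimizes $d^Tb'$ over $b'\in B$.

Let $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ be closed convex sets containing the origin; in [16] they are cones. Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ and the scalar kernels $h(x,y,p)$, $g(u,v,r)$ be of class $C^2$. Put $f_\lambda=\lambda^Tf$ and
$$
\begin{aligned}
P(x,y,p)&=f(x,y)+[h-p^T\nabla_ph](x,y,p)\,e,\\
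D(u,v,r)&=f(u,v)+[g-r^T\nabla_rg](u,v,r)\,e,\\
q(x,y,\lambda,p)&=\nabla_yf_\lambda(x,y)+\nabla_ph(x,y,p),\\
s(u,v,\lambda,r)&=\nabla_xf_\lambda(u,v)+\nabla_rg(u,v,r).
\end{aligned}
$$

**Definition 2.1.** The data are *higher-order facewise pseudoinvex* if there are maps $\eta_1,\eta_2$ such that, for all $x\in C_1$, $v\in C_2$, $\lambda\in\Lambda$ and all $u,r,y,p$, we have $u+\eta_1(x,u)\in C_1$, $y+\eta_2(v,y)\in C_2$, and
$$f(x,v)<_\lambda D(u,v,r)\ \Longrightarrow\ \eta_1(x,u)^Ts(u,v,\lambda,r)<0,\tag{1}$$
$$P(x,y,p)<_\lambda f(x,v)\ \Longrightarrow\ \eta_2(v,y)^Tq(x,y,\lambda,p)>0.\tag{2}$$

**Remark 1.** (i) For $\lambda\in\operatorname{int}K^+$, these implications follow from the strict pseudoinvexity of [16], imposed on both sides. For boundary weights they are an additional requirement, concerning the objectives that retain positive weight.

(ii) Take $\eta_1=x-u$, $\eta_2=v-y$ and $h=g=0$. The definition holds if every $f_\lambda$ is convex–concave. It also holds if $K=\mathbb R^k_+$ and each component of $f$ is pseudoconvex–pseudoconcave. If every $f_\lambda$ is $\sigma$-strongly convex–concave, one may also take $g=\frac\sigma2|r|^2$ and $h=-\frac\sigma2|p|^2$.

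Let $\mathcal T$ consist of the following cohomology theories:

- ordinary cohomology $H\mathbb Q$ with rational coefficients;
- ordinary cohomology $H\mathbb F_\ell$, for each prime $\ell$;
- the Morava K-theory $E_{\ell,j}$ of height $j$ at $\ell$, for each prime $\ell$ and integer $j\ge1$.

The coefficient ring of $E_{\ell,j}$ is the graded field $\mathbb F_\ell[v_j^{\pm1}]$, concentrated in degrees divisible by $2\ell^j-2$. Every $E\in\mathcal T$ has products and a Künneth isomorphism on finite complexes. Its cohomology is dual to its homology [9, 14].

We extend $E$ to compact pairs in Euclidean spaces by the Čech method, as a direct limit over polyhedral neighbourhoods; see [1, Part III]. The extension retains homotopy invariance, exact sequences, products and the Künneth isomorphism. It satisfies excision for closed sets and is continuous under decreasing intersections. Until Section 4, the reader may think of ordinary Čech cohomology over a field.

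Fix $E\in\mathcal T$. Let $B$ be a nonempty compact convex set with relative boundary $\partial B$. Then $E^*(B,\partial B)$ is free on one generator $\omega_B$ of degree $\dim B$.

**Definition 2.2.** A continuous map $\pi:Z\to B$ on a compact set is *$E$-essential* if $\pi^*\omega_B\ne0$ in $E^*(Z,\pi^{-1}\partial B)$. When $\pi$ is a coordinate projection, we also say that $Z$ is *essential over $B$*.

**Lemma 2.3.** *The following statements hold.*

(a) *The identity of $B$ is essential. An essential map has nonempty domain. If a composite $\pi\circ\theta$ is essential, so is $\pi$.*

(b) *Cartesian products of essential maps are essential.*

(c) *If $\pi$ is essential on each set in a decreasing sequence of compact sets, it is essential on their intersection.*

(d) *If $(\pi,\tau):Z\to B\times B'$ is essential and $Z=Z_1\cup Z_2$ with $Z_1,Z_2$ closed, then $\pi|_{Z_1}$ or $\tau|_{Z_2}$ is essential.*

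(e) *If $(\pi,\tau):Z\to B\times B'$ is essential and $\xi:Z\to B'$ is continuous, then $\pi$ is essential on $\{\tau=\xi\}$. In particular, an essential map into $B'$ coincides somewhere with every continuous map into $B'$.*

*Proof.* Parts (a), (b) and (c) follow from naturality, the Künneth isomorphism and continuity, respectively.

Suppose that both restrictions in (d) are inessential. By exactness and excision, $\pi^*\omega_B$ lifts to $E^*(Z,Z_1\cup\pi^{-1}\partial B)$, and $\tau^*\omega_{B'}$ lifts to $E^*(Z,Z_2\cup\tau^{-1}\partial B')$. The product of the lifts lies in $E^*(Z,Z)=0$. It maps to $(\pi,\tau)^*(\omega_B\times\omega_{B'})\neq0$, a contradiction.

For (e), put $Z_1=\{|\tau-\xi|\le\varepsilon\}$ and $Z_2=\{|\tau-\xi|\ge\varepsilon\}$. On $Z_2$ consider the homotopy
$$\tau_t=\Pi_{B'}\big(\tau+t(\tau-\xi)\big),\qquad t\ge0.$$
If $\tau(z)\in\partial B'$, the point being projected is not in the relative interior of $B'$, so $\tau_t(z)\in\partial B'$. For large $t$, all of $Z_2$ is mapped into $\partial B'$. Hence $\tau|_{Z_2}$ is inessential, and $\pi|_{Z_1}$ is essential by (d). Let $\varepsilon\downarrow0$ and use (c). The last assertion is the case where $B$ is a point. ∎

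For functions $F$ on $X\times Y$ and $F'$ on $X'\times Y'$, write
$$F^*(y,x)=-F(x,y),\qquad (F\oplus F')\big((x,x'),(y,y')\big)=F(x,y)+F'(x',y').$$

**Lemma 2.4.** *Let $X,Y$ be nonempty compact convex sets and let $F:X\times Y\to\mathbb R$ be continuous. There is a number $c_E(F)$ such that*
$$
\begin{aligned}
\{F\ge t\}\text{ is essential over }X&\iff t\le c_E(F),\\
\{F\le t\}\text{ is essential over }Y&\iff t\ge c_E(F).
\end{aligned}
$$
*Moreover, $c_E$ is monotone and $1$-Lipschitz for the uniform norm, and*
$$c_E(F^*)=-c_E(F),\qquad c_E(F\oplus F')=c_E(F)+c_E(F').\tag{3}$$

*Proof.* Let $Z_+,Z_-\subset X\times Y$ be essential over $X$ and $Y$, respectively. The map $((x,y'),(x',y))\mapsto(x,y)$ on $Z_+\times Z_-$ is essential. It therefore coincides somewhere with $(x',y')$, so $Z_+\cap Z_-\ne\emptyset$.

By Lemma 2.3(a) and (c), there is a largest $c$ such that $\{F\ge c\}$ is essential over $X$. For $t>c$, part (d), applied to the identity of $X\times Y$, shows that $\{F\le t\}$ is essential over $Y$. By (c), this also holds for $t=c$. It fails for $t<c$, by the intersection property.

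Monotonicity, the Lipschitz bound and the first identity in (3) follow directly from the two equivalences. For the second identity, apply Lemma 2.3(b) to the superlevel sets of $F,F'$ and then to their sublevel sets. ∎

Call $(x,y)\in X\times Y$ *stationary* for a differentiable scalar function $F$ if
$$(x'-x)^T\nabla_xF(x,y)\ge0\ge(y'-y)^T\nabla_yF(x,y)\quad\text{for all }(x',y')\in X\times Y.$$

**Lemma 2.5.** *Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty, compact and convex. Let $\Phi$ be a utility and put $F=\Phi\circ f$ on $X\times Y$. For some $\lambda\in\Lambda$, the function $f_\lambda$ has a stationary point $(x,y)$ with $F(x,y)=c_E(F)$.*

*Proof.* Put $c=c_E(F)$, $Z_+=\{F\ge c\}$ and $Z_-=\{F\le c\}$. Choose $\gamma>0$ such that every $\nabla f_\lambda$ is $1/\gamma$-Lipschitz on $X\times Y$. The map
$$((x',y),(x,y'),\lambda)\mapsto(x',y',\lambda)$$
on $Z_+\times Z_-\times\Lambda$ is essential. By Lemma 2.3(e), some point satisfies
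$$x'=\Pi_X(x-\gamma\nabla_xf_\lambda(x,y)),\quad y'=\Pi_Y(y+\gamma\nabla_yf_\lambda(x,y)),\quad\lambda=\Pi_\Lambda(\lambda-d),$$
where $d=f(x,y')-f(x',y)$.

Since $F(x,y')\le c\le F(x',y)$, we have $d\notin\operatorname{int}K$. Hence $\lambda^Td=\min_{\nu\in\Lambda}\nu^Td\le0$. On the other hand, the descent inequality for the two projected gradient steps gives
$$\lambda^Td\ge\frac{|x'-x|^2+|y'-y|^2}{2\gamma}.$$
Thus $x'=x$ and $y'=y$. The point $(x,y)$ is stationary and belongs to $Z_+\cap Z_-$. ∎

## 3. Higher-order symmetric duality

Consider the following pair.

$$
\begin{aligned}
\text{(MP)}\qquad K\text{-}\min\ \ &P(x,y,p)\\
\text{s.t. }\ &(v'-y)^Tq(x,y,\lambda,p)\le0\quad\text{for all }v'\in C_2,\\
&p^Tq(x,y,\lambda,p)\ge0,\qquad x\in C_1,\ \lambda\in\Lambda;\\[2mm]
\text{(MD)}\qquad K\text{-}\max\ \ &D(u,v,r)\\
\text{s.t. }\ &(x'-u)^Ts(u,v,\mu,r)\ge0\quad\text{for all }x'\in C_1,\\
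&r^Ts(u,v,\mu,r)\le0,\qquad v\in C_2,\ \mu\in\Lambda.
\end{aligned}
$$

**Remark 2.** If $C_2$ is a cone, the first primal constraint says that $-q\in C_2^+$ and $y^Tq\ge0$. The dual constraint is analogous. For cones, this is therefore the pair of [16] with boundary weights admitted.

The next example shows that single feasible solutions with different weights need not obey weak duality.

**Example 3.1.** Let $K=\mathbb R^2_+$, $e=(1,1)^T$, $C_1=C_2=\mathbb R$, $h=g=0$, and
$$f(x,y)=\big(x^2-y^2+2(x-y),\ \ x^2-y^2-2(x-y)\big).$$
Both components are strongly convex–concave. The point $(x,y)=(0,\frac12)$ is primal feasible with $\lambda=(\frac14,\frac34)$, and its value is $(-\frac54,\frac34)$. The point $(u,v)=(-\frac12,0)$ is dual feasible with $\mu=(\frac34,\frac14)$. Its value $(-\frac34,\frac54)$ is larger in both components.

**Definition 3.1.** A compact set of feasible solutions of (MP), or of (MD), is an *$E$-complete family* if it is $E$-essential over $\Lambda$.

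For example, choosing a feasible solution continuously for each weight gives a family that is complete for every $E$.

**Theorem 3.2.** (Weak duality) *Assume higher-order facewise pseudoinvexity. Let $\mathcal P$ and $\mathcal D$ be $E$-complete families for* (MP) *and* (MD)*. Then there exist $(x,y,\lambda,p)\in\mathcal P$ and $(u,v,\mu,r)\in\mathcal D$ such that*
$$D(u,v,r)\le_Kf(x,v)\le_KP(x,y,p).$$
*Consequently, $\min_{\mathcal D}\Phi(D)\le\max_{\mathcal P}\Phi(P)$ for every utility $\Phi$.*

*Proof.* On $\mathcal P\times\mathcal D$ put
$$a=P(x,y,p)-f(x,v),\qquad b=f(x,v)-D(u,v,r).$$
The map $(\lambda,\mu)$ is essential. By Lemma 2.3(e), some point satisfies $\lambda=\Pi_\Lambda(\lambda-a)$ and $\mu=\Pi_\Lambda(\mu-b)$.

At this point, $t=\lambda^Ta$ is the minimum of $\nu^Ta$ over $\nu\in\Lambda$. Thus $a-te\in K\cap\lambda^\perp$. If $t<0$, then
$$-a=-te-(a-te)\in\operatorname{int}K-(K\cap\lambda^\perp),$$
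which means $P(x,y,p)<_\lambda f(x,v)$. By (2), $\eta_2^Tq>0$. This contradicts the first primal constraint at $v'=y+\eta_2$. Hence $t\ge0$ and $a\in K$.

The same argument with $\mu$, (1) and the first dual constraint gives $b\in K$. Finally, a utility is nondecreasing for $\le_K$, by continuity. ∎

For strong duality we use two further assumptions.

**(N)** The functions $h,\nabla_ph$ vanish at $p=0$, and $g,\nabla_rg$ vanish at $r=0$.

**(G)** There are $0<R\le R'$ such that, for all $\lambda\in\Lambda$ and $(x,y)\in C_1\times C_2$,
$$x^T\nabla_xf_\lambda>y^T\nabla_yf_\lambda\qquad\text{if }\max(|x|,|y|)\ge R,\tag{4}$$
$$x^T\nabla_xf_\lambda>0\ \text{ if }|x|=R',\ |y|\le R;\qquad y^T\nabla_yf_\lambda<0\ \text{ if }|y|=R',\ |x|\le R.\tag{5}$$

Condition (G) is automatic when $C_1$ and $C_2$ are compact. On arbitrary cones it holds when the functions $f_\lambda$ are strongly convex–concave with a common modulus.

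**Theorem 3.3.** (Strong and converse duality) *Assume higher-order facewise pseudoinvexity,* (N) *and* (G)*. For every $E\in\mathcal T$ and every utility $\Phi$,*
$$\min_{\mathcal P}\ \max_{(x,y,\lambda,p)\in\mathcal P}\Phi(P(x,y,p))=\max_{\mathcal D}\ \min_{(u,v,\mu,r)\in\mathcal D}\Phi(D(u,v,r)),\tag{6}$$
*where $\mathcal P$ and $\mathcal D$ range over the $E$-complete families of* (MP) *and* (MD)*. Both sides are attained. Optimal families can be chosen to share a point $(\bar x,\bar y,\bar\lambda,0)$ at which $\Phi(f(\bar x,\bar y))$ equals the common value.*

*Proof.* Let $X$ and $Y$ be the intersections of $C_1$ and $C_2$ with the closed balls of radius $R$ about the origin. Put $F=\Phi\circ f$ on $X\times Y$, $c=c_E(F)$ and $Z_+=\{F\ge c\}$.

We first construct a complete dual family on which $\Phi(D)\ge c$. Let
$$X'=\{u\in C_1:|u|\le R'\},\qquad \rho(u)=\max(1,|u|/R).$$
On $\Lambda\times X'\times Z_+$, the map $(\mu,u,(x,y))\mapsto(\mu,u,x)$ is essential. Put $v=y/\rho(u)\in Y$. By Lemma 2.3(e), the solution set $W$ of
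$$u=\Pi_{X'}\big(u-\nabla_xf_\mu(u,v)\big),\qquad x=u/\rho(u)$$
is essential over $\Lambda$.

At a point of $W$ we have $(x'-u)^T\nabla_xf_\mu(u,v)\ge0$ for all $x'\in X'$. Taking $x'=0$ and using (5) gives $|u|<R'$. By convexity, the inequality then holds for all $x'\in C_1$. In view of (N), the point $(u,v,\mu,0)$ is dual feasible, with value $f(u,v)$.

If $\rho(u)=1$, then $(u,v)=(x,y)$. Otherwise $|x|=R$, and the path $(tx,y/t)$, $1\le t\le\rho(u)$, joins $(x,y)$ to $(u,v)$ in $C_1\times C_2$. By (4), every $f_\nu$ with $\nu\in\Lambda$ increases along this path. In both cases $f(x,y)\le_Kf(u,v)$, so $\Phi(f(u,v))\ge c$. By Lemma 2.3(a), these points $(u,v,\mu,0)$ form a complete family $\bar{\mathcal D}$.

Interchanging the two variables, reversing signs and starting from $\{F\le c\}$ gives a complete primal family $\bar{\mathcal P}$ on which $\Phi(P)\le c$. Theorem 3.2 shows that both families are optimal and that both sides of (6) equal $c$.

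Finally, take $(\bar x,\bar y,\bar\lambda)$ from Lemma 2.5. Stationarity gives
$$\bar x^T\nabla_xf_{\bar\lambda}(\bar x,\bar y)\le0\le\bar y^T\nabla_yf_{\bar\lambda}(\bar x,\bar y),$$
so $|\bar x|,|\bar y|<R$ by (4). Hence $(\bar x,\bar y,\bar\lambda,0)$ is feasible for both problems, and its utility is $c$. Add it to both families. ∎

Denote the common value in (6) by $\operatorname{val}_E$.

**Remark 3.** If $C_1,C_2$ are compact, the proof gives $\operatorname{val}_E=c_E(\Phi\circ f)$, computed on $C_1\times C_2$. If weak duality happens to hold for all pairs of feasible solutions, the shared point is efficient for both problems, which is the kind of conclusion reached in [16]. We do not assert this pointwise efficiency in general.

**Corollary 3.4.** *For $k=1$, every nonempty compact set of feasible solutions is complete. For $k=2$, a compact set of feasible solutions is complete exactly when it has a connected subset on which both endpoints of $\Lambda$ occur. Thus, under the assumptions of Theorem 3.3, $\operatorname{val}_E$ is independent of $E$ for $k\le2$.*

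*Proof.* For $k=1$ the set $\Lambda$ is a point, and the claim is immediate.

For $k=2$, let $Z_0,Z_1$ be the parts of the set $Z$ over the two endpoints. By the exact sequence of the pair, $Z$ is inessential exactly when the class in $E^0(Z_0\cup Z_1)$ equal to $0$ on $Z_0$ and $1$ on $Z_1$ extends to $Z$.

If no component of $Z$ meets both sets, compactness gives a clopen set separating them, and the class extends. If some component meets both, then a point of $Z_0$ and a point of $Z_1$ are joined by a path in every polyhedral neighbourhood of $Z$. Every class on $Z$ has the same restriction to these two points, so no extension exists. ∎

This independence ends at three objectives.

**Example 3.2.** For each prime $\ell$ we construct a smooth convex–concave program on two squares, with $K=\mathbb R^3_+$ and $h=g=0$, and a smooth utility such that
$$\operatorname{val}_{H\mathbb Q}\le0<\operatorname{val}_{H\mathbb F_\ell}.\tag{7}$$

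*Construction.* The function
$$G_0(\varphi,t)=\sin\varphi\cos t-\tfrac14\sin2\varphi-\tfrac14\sin2t$$
satisfies $G_0(t,t)=0$ and $\partial_\varphi G_0(t,t)=\frac12$. Choose $\delta,\varepsilon>0$ such that, for all $t$,
$$G_0(t+\delta,t)\ge2\varepsilon,\qquad G_0(t-\delta,t)\le-2\varepsilon.$$

Take a smooth embedded curve $\gamma:\mathbb R/2\pi\mathbb Z\to\mathbb R^2$ with $|\gamma(\theta)-(\sin\ell\theta,0)|<\varepsilon$. The boundary of a thin comb with $\ell$ horizontal teeth will do. Let $U$ be a tubular neighbourhood, with angular coordinate $\theta(w)$, so thin that $|w-(\sin\ell\theta(w),0)|<\varepsilon$ on $U$.

Using a cutoff, choose a smooth $a:\mathbb R^2\to\mathbb R$ with bounded gradient such that

- $a(w)\ge-\frac14\sin(2\ell\theta(w))$ on $U$, with equality on the curve;
- $a(w)\ge|w|+1$ outside $U$.

Put $C_2=[-2,2]^2$ and
$$b(y)=-\tfrac12y_1y_2-L(1-|y|^2)^2,\qquad G(w,y)=a(w)+w^Ty+b(y).$$
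Identify $\mathbb R^2$ with $\mathbb C$, and let
$$y(\zeta)=\exp(i\delta)\zeta^\ell,\qquad w(\zeta)=|\zeta|\gamma(\arg\zeta),\qquad\Omega=\{\zeta:y(\zeta)\in C_2\}.$$
For $|\zeta|=1$ we have $G(w(\zeta),y(\zeta))\le-\varepsilon$. By compactness, we can fix $L>0$ so large that $G(w(\zeta),y(\zeta))\le0$ on all of $\Omega$.

Let $M=2L+1$, and let $C_1$ be a square about the origin containing $w(\zeta)+My(\zeta)$ for all $\zeta\in\Omega$. With $w=x-My$ and $\beta=w^Ty+b(y)$, define
$$f=(\beta+\kappa w_1,\ \beta+\kappa w_2,\ \beta-\kappa w_1-\kappa w_2),$$
$$\Phi(z)=\bar z+a\Big(\frac{z_1-\bar z}\kappa,\frac{z_2-\bar z}\kappa\Big),\qquad \bar z=\frac{z_1+z_2+z_3}3.$$
Since $\beta=x^Ty-|y|^2-\frac12y_1y_2-L|y|^4-L$, each component of $f$ is affine in $x$ and concave in $y$. For large $\kappa$, all partial derivatives of $\Phi$ are positive. Moreover, $\Phi(f(x,y))=G(x-My,y)$.

*Verification.* Let $Z=\{\Phi\circ f\le0\}\subset C_1\times C_2$. The map $y:\Omega\to C_2$ has degree $\ell$ and factors through $Z$. So $Z$ is $H\mathbb Q$-essential over $C_2$, which gives the first inequality in (7).

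Suppose that $Z$ were $H\mathbb F_\ell$-essential over $C_2$. Let $B$ be the closed unit disc. By Lemma 2.3(e), applied to $B\times Z$, the part of $Z$ over $B$ would be essential over $B$.

At a point of $Z$ with $y=(\cos t,\sin t)$, we must have $w\in U$ and $G_0(\ell\theta(w),t)\le\varepsilon$. Thus the circle-valued function $\ell\theta-t$ omits the value $\delta$, and $t$ is homotopic to $\ell\theta$ on the part of $Z$ over $\partial B$. The generator of $H^1(\partial B;\mathbb F_\ell)$ therefore pulls back to zero. So does its coboundary $\omega_B$, a contradiction. This proves (7).

**Remark 4.** Families that depend continuously and in a single-valued way on the weight are complete for both theories in (7). Restricting (6) to such families therefore leaves a duality gap in Example 3.2.

## 4. Classification of duality rules

We now show that the choice of a theory in $\mathcal T$ is not an artefact of our construction. It is forced by three requirements that mention no topology.

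In this section, an *instance* consists of:

- polytopes $C_1=X\subset\mathbb R^n$ and $C_2=Y\subset\mathbb R^m$ containing the origin;
- a $C^\infty$ map $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ with convex–concave components;
- a $C^\infty$ utility $\Phi$ with positive partial derivatives.

We take $K=\mathbb R^k_+$, $e=(1,\dots,1)^T$ and $h=g=0$. The integers $n,m\ge0$ and $k\ge1$ are arbitrary. Every instance satisfies the assumptions of Theorem 3.3. The *sum* of two instances has sets $X\times X'$ and $Y\times Y'$, objectives $(f(x,y),f'(x',y'))$ and utility $\Phi(z)+\Phi'(z')$.

**Definition 4.1.** A *duality rule* assigns a real number $V$ to every instance, subject to the following conditions.

- **(R1) Attainment.** There is a point $(x,y,\lambda,0)$, feasible for both (MP) and (MD), such that $V=\Phi(f(x,y))$ and $\lambda$ is proportional to $\nabla\Phi(f(x,y))$.
- **(R2) Monotonicity.** If two instances have the same $X,Y$ and $\Phi\circ f\le\Phi'\circ f'$ on $X\times Y$, then $V\le V'$.
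- **(R3) Additivity.** The value of a sum of instances is the sum of their values.

**Theorem 4.2.** (Classification) *The map $E\mapsto\operatorname{val}_E$ is a bijection from $\mathcal T$ onto the set of duality rules. In particular, every duality rule is given by both sides of* (6)*, and all duality rules agree on instances with at most two objectives.*

We use two published results.

**Nilpotence theorem** ([9, Theorem 3(iii)], building on [7]). Fix a prime $\ell$. If a map of finite spectra induces zero in the homology theories $H\mathbb Q$, $H\mathbb F_\ell$ and all $E_{\ell,j}$, then one of its smash powers is null after localization at $\ell$.

**Existence of finite spectra of each type** ([12]; see also [14]). For each prime $\ell$ and each $j\ge1$, there is a finite spectrum whose homology vanishes for $H\mathbb Q$ and for $E_{\ell,i}$ with $i<j$, and is nonzero for $H\mathbb F_\ell$ and for $E_{\ell,i}$ with $i\ge j$.

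**Lemma 4.3.** *For each $E\in\mathcal T$, let $X_E,Y_E$ be polytopes and let $Z_E\subset X_E\times Y_E$ be a nonempty compact polyhedron that is not $E$-essential over $X_E$. Then there are $E_1,\dots,E_N\in\mathcal T$, with repetitions allowed, a cube $Q=[0,1]^i$, and a continuous map*
$$\xi:Z_{E_1}\times\dots\times Z_{E_N}\times Q\longrightarrow X_{E_1}\times\dots\times X_{E_N}\times Q$$
*that differs at every point from the projection.*

*Proof.* *Step 1: reduction to finitely many polyhedra.* Fix one of the polyhedra, $Z\subset X\times Y$, and put $d=\dim X$. Suppose that $2\ell^j-2>\max(d,\dim Z)$. The Atiyah–Hirzebruch spectral sequence then identifies $E_{\ell,j}^d$ naturally with $H^d(\,\cdot\,;\mathbb F_\ell)$ on the pairs in Definition 2.2. Thus $Z$ is $E_{\ell,j}$-essential exactly when it is $H\mathbb F_\ell$-essential.

Also, if $Z$ is rationally inessential, the pulled-back integral generator is torsion. It therefore vanishes modulo all but finitely many primes.

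It follows that $Z_{H\mathbb Q}$ is inessential for all theories at all but finitely many primes. For each remaining prime $\ell$, the set $Z_{H\mathbb F_\ell}$ is inessential for all but finitely many theories at $\ell$. Only finitely many theories are left. Hence some finite product
$$\pi_0:\prod Z_E\to\prod X_E$$
of the given projections is inessential for every theory in $\mathcal T$.

*Step 2: nilpotence.* A map $\pi:Z\to B$ induces a based map
$$\bar\pi:Z/\pi^{-1}\partial B\longrightarrow B/\partial B,$$
where collapsing the empty set means adding a base point. Cartesian products correspond to smash products, and the product with the identity of $[0,1]$ corresponds to suspension.

By Step 1, $\bar\pi_0$ induces zero in the reduced cohomology of every theory in $\mathcal T$, and hence in reduced homology. Its stable class has finite order, since it vanishes rationally. Apply the nilpotence theorem at each prime dividing that order. A common smash power of $\bar\pi_0$ is then stably null.

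Consequently, there is a product $\pi:Z\to B$ of copies of $\pi_0$ and the identity of a cube of positive dimension for which $\bar\pi$ is null-homotopic as a based map.

*Step 3: removal of coincidences.* Put $B'=B\times[0,1]$, $\pi'=\pi\times\mathrm{id}$ and $A=\pi'^{-1}\partial B'$. Collapsing the contractible set $(B\times\{1\})\cup(\partial B\times[0,1])$ gives a homotopy equivalence $\chi:\partial B'\to B/\partial B$. A null-homotopy of $\bar\pi$ is precisely an extension of $\chi\circ\pi'|_A$ to $Z\times[0,1]$. By the homotopy extension property, $\pi'|_A$ extends to a map $\rho:Z\times[0,1]\to\partial B'$.

Choose $o$ in the relative interior of $B'$ and set
$$\xi=\Pi_{B'}\big(\pi'-(\rho-o)\big).$$
If $\xi=\pi'$ at some point, then $(b-\pi')^T(\rho-o)\ge0$ there for all $b\in B'$. If $\pi'$ lies in the relative interior, this forces $\rho=o$, which is impossible. If $\pi'\in\partial B'$, then $\rho=\pi'$, and the choice $b=o$ gives a contradiction. ∎

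We next derive the analytic consequences of the axioms.

**Lemma 4.4.** *A duality rule depends only on $F=\Phi\circ f|_{X\times Y}$. It defines a monotone, $\oplus$-additive functional $V(F)$ on all $C^\infty$ functions on products of polytopes containing the origin. Moreover:*

(a) *$V(F)$ belongs to the set $\Sigma(F)$ of values of $F$ at its stationary points.*

(b) *$V(\psi\circ F)=\psi(V(F))$ for every $\psi\in C^\infty(\mathbb R)$ with $\psi'>0$.*

(c) *Let $\xi:X\times Y\to X$ be continuous. If $F(x,y)<t$ whenever $x=\xi(x,y)$, then $V(F)\le t$.*

*Proof.* Dependence on $F$ alone follows from (R2). To see that every smooth $F$ occurs, extend it to a smooth function $\tilde F$ of compact support. Put $z=(x,y)$, $k=n+m+1$, and
$$f(z)=\Big(z,-\sum_iz_i\Big),\qquad\Phi(w)=\tilde F(w_1,\dots,w_{k-1})+L\sum_iw_i.$$
For large $L$ this is an instance with $\Phi\circ f=F$.

Part (a) is (R1) together with the chain rule. Adding an instance with $n=m=0$ shows that $V(F+t)=V(F)+t$. By monotonicity, $V$ is therefore $1$-Lipschitz for the uniform norm.

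A stationary point of $F$ is a critical point of its restriction to the relative interior of some face of $X\times Y$. By Sard's theorem, $\Sigma(F)$ has measure zero. Hence every continuous path in $\Sigma(F)$ is constant.

For (b), put $\psi_\sigma=(1-\sigma)\,\mathrm{id}+\sigma\psi$ for $0\le\sigma\le1$. All the functions $\psi_\sigma\circ F$ have the same stationary points. Thus $\sigma\mapsto\psi_\sigma^{-1}(V(\psi_\sigma\circ F))$ is a continuous path in $\Sigma(F)$, and its endpoints agree.

For (c), note that $|x-\xi(x,y)|$ is bounded away from zero on the compact set $\{F\ge t\}$. Extend $\xi$ by composing with $\Pi_{X\times Y}$, and mollify. We may thus assume that $\xi$ is smooth, still with values in $X$. Give the maximizing side an extra variable $y'\in X$, and put
$$F_\sigma\big(x,(y,y')\big)=F(x,y)-M|y'-\sigma\xi(x,y)|^2,\qquad0\le\sigma\le1,$$
with $M>0$. Since $\sigma\xi(x,y)\in X$, stationarity in $y'$ forces $y'=\sigma\xi(x,y)$. Hence $\Sigma(F_\sigma)\subset\Sigma(F)$, and $V(F_\sigma)$ is constant in $\sigma$. Additivity and (a) give $V(F_0)=V(F)$.

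For large $M$ we have $F_1<t$ wherever $x=y'$. By compactness,
$$F_1\le t+M'|x-y'|^2$$
for some $M'>0$. The right side has $t$ as its only stationary value, because stationarity in $x$ forces $x=y'$. Therefore $V(F)=V(F_1)\le t$. ∎

*Proof of Theorem 4.2.* By Remark 3, $\operatorname{val}_E=c_E(\Phi\circ f)$. Lemma 2.4 gives (R2) and (R3). Lemma 2.5, applied with one objective to $F=\Phi\circ f$, gives a stationary point of $F$ at this level. By the chain rule, (R1) holds. So each $\operatorname{val}_E$ is a duality rule.

*Surjectivity.* Let $V$ be a duality rule. We claim that some $E\in\mathcal T$ satisfies
$$V(F)\le c_E(F)\quad\text{for all smooth }F.\tag{8}$$

Suppose not. For each $E$ choose a smooth function $F_E$ on some $X_E\times Y_E$ and a number $t_E$ with
$$c_E(F_E)<t_E<V(F_E).$$
A fine triangulation gives a nonempty compact polyhedron $Z_E$ with
$$\{F_E\ge t_E\}\subset Z_E\subset\{F_E>c_E(F_E)\}.$$
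By Lemma 2.4, $Z_E$ is not $E$-essential over $X_E$.

Take $E_1,\dots,E_N$, $Q$ and $\xi$ from Lemma 4.3, and write
$$\hat X=\prod_\nu X_{E_\nu}\times Q,\qquad\hat Y=\prod_\nu Y_{E_\nu},\qquad\hat Z=\prod_\nu Z_{E_\nu}\times Q\subset\hat X\times\hat Y.$$
By Tietze's theorem, followed by $\Pi_{\hat X}$, the map $\xi$ extends to a continuous map $\hat X\times\hat Y\to\hat X$. No solution of $x=\xi(x,y)$ lies in $\hat Z$.

Put
$$\psi_\nu(t)=1-\exp\big(-M(t-V(F_{E_\nu}))\big),$$
with $M$ so large that $\psi_\nu(t_{E_\nu})\le-N$ for all $\nu$. On $\hat X\times\hat Y$ define
$$G=(\psi_1\circ F_{E_1})\oplus\dots\oplus(\psi_N\circ F_{E_N}),$$
regarded as constant in the variable of $Q$. Lemma 4.4(a), (b) and additivity give $V(G)=0$.

Outside $\hat Z$, one summand is less than $-N$ and all the others are less than $1$. Hence $G<-1$ there, and Lemma 4.4(c) gives $V(G)\le-1$. This contradiction proves (8).

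The functional $F\mapsto-V(F^*)$ is also monotone and additive, and it takes values in $\Sigma(F)$. It is therefore a duality rule. Applying (8) to it and using (3), we find $E'\in\mathcal T$ with
$$c_{E'}(F)\le V(F)\le c_E(F)\quad\text{for all smooth }F.$$
Replacing $F$ by $F^*$ reverses the outer inequality. Hence $V=c_E$.

*Injectivity.* Let $E\ne E'$. After interchanging them if necessary, there is a finite spectrum $W$ with $E_*W\ne0$ and $E'_*W=0$. For theories at different primes, take a Moore spectrum. In the other cases, use the second result quoted above.

Let $W^\vee$ be the Spanier–Whitehead dual of $W$. The evaluation map from $W^\vee\wedge W$ to the sphere spectrum is zero in $E'$-cohomology. It is nonzero in $E$-cohomology, because the resulting class is the unit of the nonzero ring $E_*(W\wedge W^\vee)$. Represent a suspension of this map by a map $\alpha:A\to S^d$, where $A$ is a finite polyhedron and $d\ge1$.

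The cone on $\alpha$ maps the cone over $A$ to a $(d+1)$-ball, which we identify with a cube $X$. By the exact sequence of the pair, this map is $E$-essential and $E'$-inessential. Embed its domain in a cube $Y$, and let $Z\subset X\times Y$ be its graph. For $F=-\operatorname{dist}(\cdot,Z)$, Lemma 2.4 gives
$$c_{E'}(F)<0=c_E(F).$$
The two values remain different for a sufficiently close smooth approximation of $F$. Thus $\operatorname{val}_E\ne\operatorname{val}_{E'}$.

The final assertions of the theorem follow from Theorem 3.3 and Corollary 3.4. ∎

**Remark 5.** No symmetry is assumed in Definition 4.1. Nevertheless, Theorem 4.2 and (3) show that every duality rule satisfies $V(F^*)=-V(F)$. Its value is thus unchanged, up to the necessary sign, when the dual problem is rewritten as a primal one.

## 5. Conclusion

Under facewise pseudoinvexity, (N) and (G), the higher-order multiobjective pair has an exact symmetric duality for every utility, even when the objectives conflict on both sides. The objects in duality are complete families of feasible solutions. For two objectives, completeness only asks for a connected set joining the extreme weights. From three objectives on, different values are possible.

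For smooth convex–concave programs on polytopes, Theorem 4.2 lists all rules satisfying attainment, monotonicity and additivity. It concerns rules defined for all numbers of objectives at once. Rules defined only for a fixed number of objectives, and the cost of computing $\operatorname{val}_E$, are not treated here.
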